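# Fashion Need Not Cycle When Similar Items Share Boredom

Claude

*Autonomous unpublished manuscript*

## Abstract

Das Sarma, Gollapudi, Panigrahy and Zhang explain fashion cycles by boredom: using an item lowers its utility, and the effect fades geometrically. We ask whether the schedule that maximizes long-run average utility is really a cycle, at least for typical parameters. For two items it is known to be one. We show that this can fail once boredom is shared among similar items, an extension that those authors proposed.

For every decay rate we construct a finite, very large catalogue of items, grouped into overlapping genres. On a nonempty *open* set of base utilities, boredom coefficients, decay rates and switching costs, no eventually periodic schedule for this catalogue is exactly optimal. The conclusion survives small changes to the shape of every forgetting curve. Equivalently, we obtain a one-dimensional lattice gas with exponentially decaying repulsive pair interactions whose non-periodic ground states are stable under these perturbations. The question remains open for the original model, in which items do not share boredom.

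## 1 Introduction

A radio station, a retailer or a diner must choose again and again from a fixed collection of items. In the model of [1], each item has a base utility, from which one subtracts a geometrically fading memory of its past uses. Boredom forces the chooser to rotate among items, and [1] offers this as an explanation of fashion cycles. That paper observes that utility maximization produces cyclic patterns and gives a near-optimal rule. It does not determine whether the best schedule is periodic.

Some exceptions are unavoidable. Already with two items, a finely tuned difference of base utilities makes the optimal shares irrational. These exceptions have measure zero [5, 6, 7]. The natural question is therefore whether the best schedule is a cycle for *almost every* choice of parameters.

We study this question with the two extensions proposed at the end of [1]. Utility has three parts.

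1. **Innate utility.** Each item has its own base utility.
2. **Shared boredom.** Items are grouped into overlapping *genres*, and using an item builds up boredom with every genre that contains it. Each genre has its own boredom coefficient and decay rate.
3. **Switching costs.** Following one item by another may carry a cost.

A genre can also be read as a member of a society who regards the items in it as one and the same fashion. The objective is then the society's welfare.

**Discussion of our results.** In this model the answer is no. We give a catalogue and an open set of all these parameters on which every cycle is strictly suboptimal. A small random perturbation of the parameters does not restore periodicity, and neither does rounding them to nearby rational numbers.

The optimal schedule consists of cycles within cycles. It follows a fixed timetable except at a few free positions. Boredom arranges those positions into a longer cycle, which again has a few free positions, and so on forever. Each level is selected by energy differences far smaller than the permitted perturbations. This is possible because all the larger contributions cancel exactly, by reflection symmetry, whatever the forgetting curves are.

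The theorem concerns exact optimality; long cycles come arbitrarily close to the optimum. The catalogue is enormous and the open set is small, and we have not tried to improve either.

**Outline of the paper.** Section 2 gives the model and the theorems. Section 3 contains the proofs, with one auxiliary lemma deferred to the appendix. Section 4 lists open questions.

**Related work.** Satiation with attributes shared by several items goes back to McAlister [2]. Planning and learning under satiation are studied in recharging bandits [3] and rebounding bandits [4].

Several results point towards periodicity. With two items, the model of [1] is a lattice gas with convex repulsion, whose ground state is periodic for almost every chemical potential [5, 6, 7]. If memory has finite length, an optimal cycle always exists [8]. Hunt and Ott [9] conjectured that optimal orbits are typically periodic in parametrized families. Contreras [10] proved periodicity for generic Lipschitz objectives. Measure-theoretic versions were proved by Gao, Shen and Zhang [11] for analytic expanding circle maps and by Hao, Koval and Li [12] for shifts of finite type. In particular, no non-periodic optimum survives *all* small Lipschitz perturbations of the objective. Our theorem shows that one can survive perturbations of every parameter of a boredom model, including every value of every forgetting curve.

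Non-periodic ground states in one dimension are known for Thue–Morse sequences, using four-body interactions [13], and for Sturmian sequences [14]. Głodkowski and Miękisz [15] prove instability results for both, and ask for a unique non-periodic ground state that is stable under finite-range perturbations. Our ground state is unique up to reflection and stable under perturbations of a range fixed in advance. It uses many particle species, but only geometric repulsion between pairs.

The idea of a system that reproduces its own rules at a larger scale comes from Gács [16] and from Durand, Romashchenko and Shen [17]. Repeatedly filling the holes of a periodic sequence is the Toeplitz construction [18]. That reflection symmetry can produce exact ties between ground states without fine tuning was observed by Canright and Watson [19].

## 2 Contributions of Our Study

### 2.1 Modeling shared boredom

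A *catalogue* is a finite set of items together with a finite family of subsets, called genres. A *schedule* is a sequence $x_0,x_1,\dots$ of items, and every sequence is allowed. Item $i$ has base utility $v_i$. Genre $\Gamma$ has boredom coefficient $\alpha_\Gamma>0$ and decay rate $r_\Gamma\in(0,1)$. The utility at time $t$ is

$$
u(t)=v_{x_t}-\sum_{\Gamma\ni x_t}\ \sum_{k=1}^{t}K_\Gamma(k)\,\mathbf 1[x_{t-k}\in\Gamma]-\psi(x_{t-R},\dots,x_t),
\qquad K_\Gamma(k)=\alpha_\Gamma r_\Gamma(1-r_\Gamma)^k .
$$

Here $\psi$ is a real-valued cost of range $R$, omitted when $t<R$. Switching costs are the case $R=1$. The model of [1] has one singleton genre per item and $\psi=0$.

A schedule is *optimal* if it maximizes $\liminf_n \frac1n\sum_{t<n}u(t)$.

### 2.2 Optimal fashion need not cycle

**Theorem 2.1.** *For every $r\in(0,1)$ there are a catalogue and an open set $\mathcal U$ in the space of all its base utilities, boredom coefficients, decay rates and switching costs, with the following properties.*

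1. *$\mathcal U$ contains a point with all decay rates equal to $r$ and no switching costs.*
2. *At every point of $\mathcal U$, optimal schedules exist and none is eventually periodic. More strongly, for every optimal schedule and every $q\ge1$, the set $\{t: x_{t+q}\ne x_t\}$ has positive lower density.*

### 2.3 Stability of the optimum

We prove a stronger statement, in which the forgetting curves $K_\Gamma$ need not be geometric.

A *reference instance* has base utilities $v^0$, curves $A_\Gamma\lambda^k$ with $A_\Gamma>0$, and $\psi=0$. An instance $(v,K,\psi)$ on the same catalogue is *$\eta$-close* to it if $|v_i-v^0_i|<\eta$ for all $i$, $|\psi|<\eta$ everywhere, and, with the convention $K_\Gamma(0)=A_\Gamma$,

$$
\left|\frac{K_\Gamma(k+1)}{K_\Gamma(k)}-\lambda\right|<\eta\qquad\text{for all }\Gamma\text{ and all }k\ge0 .
$$

A *law* is a shift-invariant probability measure on two-sided sequences. It is optimal if it maximizes expected utility per step, with memory extending over the whole past. A sequence is *Toeplitz* if every position lies in a two-sided arithmetic progression on which the sequence is constant.

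**Theorem 2.2.** *For every $\lambda\in(0,1)$ and $R\ge1$ there are a catalogue, a reference instance with ratio $\lambda$, a number $\eta>0$ and a law $\mu^*$ such that:*

1. *$\mu^*$-almost every sequence is Toeplitz and not periodic.*
2. *In every $\eta$-close instance with $\psi$ of range $R$, every optimal law is a mixture of $\mu^*$ and its time reversal.*

## 3 Technical details

Section 3.1 proves a general perturbation lemma. Sections 3.2 and 3.3 construct a spin system that reproduces itself at a larger scale. Sections 3.4 and 3.5 realize that system with items and genres.

### 3.1 Energies and locking

Let $\mathcal A$ be a finite alphabet. An *energy* is a sequence $\Phi$ of functions $\Phi_k:\mathcal A^{k+1}\to\mathbb R$, $k\ge0$, with

$$\|\Phi\|=\sum_k(k+1)\max|\Phi_k|<\infty .$$

Its value on a law $\mu$ is $\Phi(\mu)=\sum_k\mathbb E_\mu\Phi_k(x_0,\dots,x_k)$. This is continuous and affine in $\mu$. The negative of the expected utility per step is an energy.

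A set $Y\subseteq\mathcal A^{\mathbb Z}$ is *local with window $n$* if it consists of the sequences whose subwords of length $n$ all belong to a given list. Let $\rho_Y(\mu)$ be the probability that $x_1\dots x_n$ is not listed. We write $\min_Y\Phi$ for the minimum over laws on $Y$.

**Lemma 3.1.** *Let $Y$ be nonempty and local with window $n$. There is a constant $C$, depending only on $|\mathcal A|$ and $n$, such that for every energy $\Phi$ and every law $\mu$,*
$$\Phi(\mu)\ge\min_Y\Phi-C\|\Phi\|\,\rho_Y(\mu).$$

*Proof.* For a finite word $u$, let $\Phi(u)$ be the sum of the terms lying inside $u$. Cutting a word in two changes the total by at most $\|\Phi\|$. Call $u$ a *piece* if it is a single letter or if its periodic repetition lies in $Y$. Every piece satisfies $\Phi(u)\ge|u|\min_Y\Phi-2\|\Phi\|$.

Call position $t$ good if $x_t\dots x_{t+n-1}$ is listed. Consider a maximal run of good positions in $[1,m]$, starting at $t$. Let $t'$ be the last position in the run that carries the same word of length $n$ as $t$. Then $x_t\dots x_{t'-1}$ is empty or a piece. Cut it off, cut off the letter $x_{t'}$, and continue from $t'+1$. That word of length $n$ does not occur again in the run, so the run splits into at most $2|\mathcal A|^n$ pieces.

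If $[1,m]$ has $B$ bad positions, then $x_1\dots x_m$ splits into at most $(B+1)(2|\mathcal A|^n+1)$ pieces. Hence
$$\Phi(x_1\dots x_m)\ge m\min_Y\Phi-3\|\Phi\|(B+1)(2|\mathcal A|^n+1).$$
Take expectations, divide by $m$, and let $m\to\infty$. ∎

Say that $\Phi^0$ *locks $Y$ inside $X\supseteq Y$ with margin $\delta$* if it has a constant value $c$ on laws on $Y$, and $\Phi^0(\mu)\ge c+\delta\rho_Y(\mu)$ for all laws on $X$. In that case Lemma 3.1 gives

$$
C\|\Phi\|<\delta\quad\Longrightarrow\quad\text{every minimizer of }\Phi^0+\Phi\text{ on }X\text{ is carried by }Y. \tag{1}
$$

### 3.2 A counter that tolerates faults

Put $L=5040$ and $p=L-1$. The number $L$ is divisible by $2d$ for $1\le d\le10$, and it is the least common multiple of $12,14,16,18,20$.

For $1\le d\le10$, a *pattern of span $d$* is a function $b:\mathbb Z_L\to\{0,\pm1\}$ that vanishes exactly at $0$ and $d$ and satisfies the following condition.

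- If $d=1$, then $b(1-t)=-b(t)$ for all $t$, and $b(2),b(3),b(4)$ are not all equal.
- If $d\ge2$, then outside $\{0,d\}$ it agrees with a $2d$-periodic function $\tilde b$ with values $\pm1$, such that $\tilde b(d)=-\tilde b(0)$ and $\tilde b(-t)=-\tilde b(t)$ whenever $d\nmid t$.

Whenever a pattern $b$ appears below, $d$ denotes its span. Put $e_b(m)=b(m)+b(-m)$.

**Lemma 3.2.**

*(a) Let $t,t'\in\mathbb Z_L\setminus\{0,d\}$. Suppose that $t\ne t'$ if $d=1$, and that $t\not\equiv t'\pmod{2d}$ if $d\ge2$. Then some pattern of span $d$ has $b(t)=1$ and $b(t')=-1$.*

*(b) Every pattern satisfies $b(d+m)+b(d-m)=-e_b(m)$ for all $m$.*

*(c) Every pattern has $|e_b(d)|=1$. Moreover, there is $m_0\in(d,20]$ such that $e_b(m_0)=-2e_b(d)$, and $e_b(m)=0$ for $0<m<m_0$, $m\ne d$.*

*Proof.* (a) The symmetry conditions pair up the residues, modulo $L$ or $2d$, and require opposite values within each pair. The two prescribed values are therefore consistent. For $d=1$ they fix at most two of $b(2),b(3),b(4)$, so these three can be made unequal.

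(b) If $d\mid m$, use the identity $b(d-t)=-b(t)$, which holds for all multiples $t$ of $d$. If $d\nmid m$, both sides vanish, because $\tilde b$ is odd there and $2d$-periodic.

(c) For $d=1$ we have $e_b(1)=-b(2)$ and $e_b(m)=b(m)-b(m+1)$, so $m_0\in\{2,3\}$ works. For $d\ge2$ we have $e_b(d)=-\tilde b(0)$ and $e_b(2d)=2\tilde b(0)$, so $m_0=2d$ works. ∎

A *configuration* $s$ consists of spins $s^b_k\in\{\pm1\}$, one for each pattern $b$ and each $k\in\mathbb Z$. We picture $s^b_k$ on an edge between the *sites* $k-d$ and $k$. Site $k$ *accepts the label* $\ell\in\mathbb Z_L\setminus\{0\}$ if, for every pattern $b$,

$$
b(\ell)=1\Rightarrow s^b_k=1,\qquad\text{and}\qquad b(\ell+d)=-1\Rightarrow s^b_{k+d}=-1. \tag{2}
$$

A configuration is *legal* if every site accepts some label. It is *in phase* $\phi\in\mathbb Z_L$ if $s^b_k=b(k-\phi)$ whenever $b(k-\phi)\ne0$.

The next lemma shows that the labels count modulo $L$, although one site in every $L$ may carry any label at all.

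**Lemma 3.3.** *Every legal configuration is in exactly one phase.*

*Proof.* Choose an accepted label $\ell_k$ at each site, and put $\phi_k=k-\ell_k\in\mathbb Z_L$. Say that $k$ *excuses* $k'$ if $k'\equiv\phi_k\pmod L$. A site excuses at most one site within distance $10$.

If neither of $k-d$ and $k$ excuses the other, then $\ell_k$ and $\ell_{k-d}+d$ lie outside $\{0,d\}$. By (2), no pattern of span $d$ takes the value $1$ at the first and $-1$ at the second. For such an edge, Lemma 3.2(a) gives

$$
\phi_k\equiv\phi_{k-d}\pmod{2d},\qquad\text{and}\qquad\phi_k=\phi_{k-1}\ \text{ if }d=1. \tag{3}
$$

Call a site a *marker* if its label is $\pm1$. The markers are exactly the sites that excuse an adjacent site. Two markers cannot be at distance $d\in[3,10]$, since (3) would make $0$ or $\pm2$ congruent to $d$ modulo $2d$. So the markers are covered by intervals $[u,u']$ with $u'\le u+2$, whose endpoints are markers and whose mutual distances exceed $10$. Call these intervals clusters. By (3), $\phi_k$ is constant on each maximal interval outside the clusters.

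Let $\phi^-$ and $\phi^+$ be its values on the two sides of a cluster $[u,u']$. Fix $d\in[6,10]$ and consider the three edges $(z,z+d)$ with $z\in\{u-3,u-2,u-1\}$. All three jump over the cluster. At most one has $z+d\equiv\phi^-$, and at most one has $z\equiv\phi^+$. So (3) applies to one of them, and $\phi^-\equiv\phi^+\pmod{2d}$. This holds for $d=6,\dots,10$, hence $\phi^-=\phi^+$. All sites outside the clusters therefore share one value $\phi$.

Now let $z\not\equiv\phi$ lie in a cluster, and let $d\in[6,10]$. The sites $z\pm d$ lie outside all clusters, so they do not excuse $z$, and $z$ excuses at most one of them. Thus $\phi_z\equiv\phi\pmod{2d}$ for each such $d$, and $\phi_z=\phi$.

Every site $k\not\equiv\phi$ therefore has label $k-\phi$. If $b(k-\phi)\neq0$, then (2) at $k$ or at $k-d$ forces $s^b_k=b(k-\phi)$. The phase is unique by Lemma 3.2(a) with $d=1$. ∎

### 3.3 The counter reproduces itself

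In phase $0$, the spins that are not prescribed are

$$y^b_k=s^b_{Lk}\qquad\text{and}\qquad\tilde y^b_k=s^b_{L(k-d)+d}\qquad(k\in\mathbb Z).$$

Whatever their values, each site $k\not\equiv0\pmod L$ accepts the label $k$. Condition (2) at site $Lk$ involves only the spins $y^b_k$ and $\tilde y^b_{k+d}$.

For a configuration $s'$, let $\theta(s')$ be the configuration in phase $0$ with $y=\tilde y=s'$. Site $Lk$ of $\theta(s')$ accepts the same labels as site $k$ of $s'$. Hence $\theta(s')$ is legal if and only if $s'$ is legal. For any $s'$, every site of $\theta^j(s')$ not divisible by $L^j$ accepts a label. Legal configurations therefore exist, by shifting and compactness.

For configurations, a *law* means a probability measure invariant under the shift by $p$. Given a law $\mu$, let $\Theta\mu$ be the law obtained by sampling $s$ from $\mu$ and shifting $\theta(s)$ by $pU$, where $U$ is uniform in $\{0,\dots,L-1\}$.

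For each $b$, the spins of $\theta^j(s)$ outside $2^j$ residue classes modulo $L^j$ are independent of $s$ and have period $L^j$. Since $p$ is prime to $L$, any two laws $\Theta^j\mu$ and $\Theta^j\mu'$ can be coupled so that a given spin differs with probability at most $(2/L)^j$. It follows that $\Theta^j\mu$ converges to a law $\pi$ that does not depend on $\mu$. It also follows that any law of the form $\Theta^j\mu_j$ for every $j$ equals $\pi$, and that under $\pi$ almost surely every spin repeats along an arithmetic progression.

A *wire* is a pair $w=(b,a)$ with $a\in\mathbb Z_p$. It carries the spins $s^b_k$ with $k\equiv a\pmod p$. Given couplings $J_w(m)>0$ for $m\ge1$, put

$$
H_J(\mu)=-\sum_{w=(b,a)}\ \sum_{m\ge1}J_w(m)\,\mathbb E_\mu\!\left[s^b_a\,s^b_{a+mp}\right].
$$

Call $J$ *$\epsilon$-steep* if, for all wires $w,w'$,

$$
J_w(m+1)\le\epsilon J_w(m),\qquad\text{and}\qquad J_w(m)\le\epsilon J_{w'}(m')\ \text{ whenever }m>2m'.
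$$

**Theorem 3.4.** *There is an absolute constant $\epsilon_0>0$ such that, for every $\epsilon_0$-steep $J$, the only minimizer of $H_J$ among laws on legal configurations is $\pi$. Under $\pi$, almost no configuration is periodic.*

*Proof.* Let $\mu$ be a law on legal configurations. The shift by $p$ permutes the $L$ phases cyclically. So $\mu$ is a random shift of its conditional distribution in phase $0$, under which $(y,\tilde y)$ is invariant under the shift by $p$. This gives a bijection between such laws $\mu$ and the laws on the set $X$ of pairs $(y,\tilde y)$ that produce legal configurations.

Fix a wire $(b,a)$, take $0\le a<p$, and list its spins in phase $0$ as $\xi_t=s^b_{La-pt}$. Since $La-pt\equiv t\pmod L$, we have $\xi_t=b(t)$ whenever $b(t)\ne0$. The remaining spins are

$$\xi_{jL}=y^b_{a-jp},\qquad \xi_{jL+d}=\tilde y^b_{a-jp}.$$

Put $h_w=\sum_{m\ge1}J_w(m)e_b(m)$. The prescribed spins exert the field $h_w$ on $\xi_{jL}$. By Lemma 3.2(b), they exert exactly $-h_w$ on $\xi_{jL+d}$. Hence $L\,H_J=\text{const}+\Phi^0+\Phi$, where, dropping the superscript $b$,

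$$
\Phi^0=\sum_w\mathbb E\big[-h_w(y_a-\tilde y_a)-J_w(d)\,y_a\tilde y_a\big],
$$

$$
\Phi=-\sum_w\sum_{m\ge1}\mathbb E\big[J_w(mL)(y_ay_{a-mp}+\tilde y_a\tilde y_{a-mp})+J_w(mL+d)\,y_a\tilde y_{a-mp}+J_w(mL-d)\,\tilde y_ay_{a-mp}\big].
$$

**Claim 1.** *If $\epsilon_0$ is small enough, every minimizer has $y=\tilde y$ almost surely.*

Take $\epsilon_0\le1/3$. By Lemma 3.2(c),

$$|h_w|\le J_w(d)-2J_w(m_0)+2\sum_{m>m_0}J_w(m)\le J_w(d)-J_w(m_0).$$

So the bracket in $\Phi^0$ equals $-J_w(d)$ when $y_a=\tilde y_a$, and is larger by at least $2J_w(m_0)\ge2J_w(20)$ otherwise.

Treat $p$ consecutive indices of $(y,\tilde y)$ as one letter. The set $Y=\{y=\tilde y,\ y\text{ legal}\}$ is nonempty and local with window $2$. The energy $\Phi^0$ locks it inside $X$ with margin $\delta=\min_wJ_w(20)$. Since $L-10>40$, steepness gives $\|\Phi\|\le C'\epsilon_0\delta$. Both $C'$ and the constant $C$ of Lemma 3.1 are absolute. For $\epsilon_0<1/(CC')$, the claim follows from (1).

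**Claim 2.** *For every law $\mu'$ on legal configurations, $L\,H_J(\Theta\mu')=\mathrm{const}+H_{J'}(\mu')$, where $J'$ is again $\epsilon_0$-steep.*

When $y=\tilde y$ the fields cancel, and the identity holds with
$$J'_w(m)=2J_w(mL)+J_w(mL-d)+J_w(mL+d).$$
Both steepness inequalities hold term by term. For the second, note that $m>2m'$ implies $mL-10>2(m'L+10)$.

A minimizer $\mu$ exists by compactness. By the two claims, $\mu=\Theta\mu'$, where $\mu'$ minimizes $H_{J'}$. Iterating gives $\mu=\Theta^j\mu_j$ for every $j$, with $\mu_j$ carried by legal configurations. Hence $\mu=\pi$.

Finally, uniqueness of the phase makes every period of a legal configuration a multiple of $L$. If $\theta(s')$ has period $Lq$, then $s'$ has period $q$. Under $\pi$, a period would therefore almost surely be divisible by every power of $L$, which is impossible. ∎

### 3.4 Encoding spins by items

We now write a configuration into a row of *slots* indexed by $\mathbb Z$, each holding one item. The available items will enforce legality. Every legal configuration will use each item equally often, so that base utilities cannot distinguish between them.

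**Free items.** Read the second coordinate of a wire modulo $p$. Let $V_k$ be the set of all wires $(b,k)$ and $(b,k+d)$, as $b$ ranges over the patterns. The *load* of site $k$ is

$$\sigma_k=\{(b,k):s^b_k=-1\}\cup\{(b,k+d):s^b_{k+d}=1\}\subseteq V_k .$$

By (2), accepting a given label means that the load avoids a certain subset of $V_k$. So the family $\mathcal C_k$ of loads that accept some label is closed under taking subsets. The *free items* are the members of $\mathcal C=\bigcup_k\mathcal C_k$.

The label $d$ allows all wires $(b,k)$ of span $d$, and the label $-d$ allows all wires $(b,k+d)$ of span $d$. In particular, $\mathcal C$ contains the empty set and all singletons. If $k'\not\equiv k\pmod p$, then $V_k\cap V_{k'}$ is empty or is one of these sets of wires, so it belongs to $\mathcal C_k$. Therefore

$$
\text{a subset of }V_k\text{ is a free item if and only if it lies in }\mathcal C_k. \tag{4}
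$$

**Tests.** A *test* at site $k$ is a pair $(\tau,g)$ with $g\subseteq\tau\subseteq V_k$. On the load $\sigma$, it *displays* the symmetric difference $(\sigma\cap\tau)\triangle g$.

**Lemma 3.5.** *For each $k\bmod p$ there is a finite list of tests such that all displays are free items if and only if $\sigma\in\mathcal C_k$, and the multiset of displays is the same for every $\sigma\in\mathcal C_k$.*

*Proof.* By downward induction, choose integers $n_\tau$ for $\tau\in\mathcal C_k$ such that $\sum_{\tau\supseteq\omega}n_\tau=1$ for every $\omega\in\mathcal C_k$. Let $n=\max|n_\tau|$. List the test $(V_k,\emptyset)$ once. For each $g\subseteq\tau\in\mathcal C_k$, list $(\tau,g)$ a further $n-n_\tau\mathbf 1[g=\emptyset]$ times.

The first test displays $\sigma$, and the others display subsets of members of $\mathcal C_k$. So the first assertion follows from (4).

Any function $f$ on $\mathcal C_k$ can be written as $f(\sigma)=\sum_{\omega\subseteq\sigma}\hat f(\omega)$. The choice of $n_\tau$ then gives $\sum_\tau n_\tau f(\sigma\cap\tau)=f(\sigma)$. The sum of $f$ over all displays is therefore
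$$f(\sigma)+n\sum_{\tau}\sum_{g\subseteq\tau}f(g)-\sum_\tau n_\tau f(\sigma\cap\tau)=n\sum_{\tau}\sum_{g\subseteq\tau}f(g),$$
which does not depend on $\sigma$. ∎

**Rods.** Number the wires $1,\dots,W$ and put $Q=4W$. Choose a multiple $S$ of $Q$ such that every list has at most $S/Q$ tests, and put $N=pS$. Place the tests of site $k$ in the slots $kS,\ kS+Q,\ kS+2Q,\dots$

To each spin $s^b_k$, lying on the wire $w$ with number $i$, we attach a set of signed slots, called its *rod*.

1. Take the test slots of sites $k-d$ and $k$ that have $w\in\tau$. Each displays $w$ for exactly one value of $s^b_k$. That value is the sign of the slot.
2. Between consecutive such slots $z<z'$ of equal sign, insert the slot $z+2i-1$ with the opposite sign.
3. Add the mirror images of all these slots about the *center* $c=(k+1)S+2i-1$, with reversed signs.

The slots from the first two steps lie to the left of $c$. So signs alternate along the rod, and reflection about $c$ reverses them. The rod lies within distance $12S$ of $c$. The rods of one wire are translates by multiples of $N$, and so are disjoint. The slots added in steps 2 and 3 are congruent to $2i-1$ or $4i-2$ modulo $Q$. They are therefore not test slots, and they belong to no other wire.

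The *encoding* of a configuration puts wire $w$ into those slots of each of its rods whose sign equals the value of that rod's spin. A test slot then holds its display, and every other slot holds at most one wire.

**Lemma 3.6.** *An encoding consists of free items if and only if the configuration is legal. For every $f:\mathcal C\to\mathbb R$, the average of $f$ over the slots is the same for all encodings of legal configurations.*

*Proof.* The first statement follows from Lemma 3.5. Each rod has equally many slots of each sign, so the second statement holds for functions of the form $f(\sigma)=f_0+\sum_{w\in\sigma}f_w$. After subtracting such a function, we may assume that $f$ vanishes on the empty set and on singletons. Then only test slots contribute, and Lemma 3.5 applies. ∎

### 3.5 Choosing the genres

Fix $\lambda$ and $R$. Let $G\ge2R+3$ be a large integer, and put $T=GN$ and $\beta=\lambda^G$. Note that $\mathcal C$, $S$ and $N$ do not depend on $G$. We write $\lambda_n(t)=\sum_{j\in\mathbb Z}\lambda^{|t+jn|}$.

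The catalogue has three kinds of items:

- the free items;
- one *spacer* for each of the residues $\pm1,\dots,\pm R$ modulo $G$;
- one *dated item* for each $t$ in $D=\{t\in\mathbb Z_T: t\not\equiv0,\pm1,\dots,\pm R\pmod G\}$.

A sequence *follows the timetable* if it has a free item at each time $Gz$, which we identify with slot $z$, and has the appropriate spacer or dated item at every other time. Let $Y_1$ consist of all shifts and reversals of such sequences. It is local with window $T+1$.

**Lemma 3.7.** *There are genres, each containing all free items or none, with curves $A_\Gamma\lambda^k$, and there are base utilities, whose energy $\Phi^{\rm time}$ locks $Y_1$ inside the set of all sequences with positive margin.*

The proof is in the appendix.

Next we add genres for the wires. Let $c_w\in\mathbb Z_N$ be the common center of the rods of $w$. For $j\in\mathbb Z_N$, let $\Gamma_{w,j}$ consist of the free items containing $w$ and the two dated items $Gc_w\pm(Gj+R+1)$. Give it the curve $A_{w,j}\lambda^k$. Also add $\nu_w$ to the base utility of every free item containing $w$. Let $\Phi^{\rm wire}$ be the energy of these genres and utilities.

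On the timetable, let $n_z\in\{0,1\}$ indicate that the item in slot $z$ contains $w$. Define

$$
F_w(z)=\begin{cases}-\frac12\sum_{z'\in Z\setminus\{z\}}\beta^{|z-z'|}&\text{if }z\text{ lies in a rod }Z\text{ of }w,\\[2pt] \beta&\text{otherwise.}\end{cases}
$$

**Lemma 3.8.** *For large $G$ one can choose $\nu_w$, and $A_{w,j}>0$ with $\sum_jA_{w,j}=1$, so that on the timetable the contribution of $w$ to $\Phi^{\rm wire}$ is, up to a constant,*

$$
\sum_zF_w(z)\,n_z+\sum_{z<z'}\beta^{z'-z}n_zn_{z'}. \tag{5}
$$

*Proof.* The pair term follows from $\sum_jA_{w,j}=1$. If $A_{w,j}$ is even in $j$, the coefficient of $n_z$ is $(\kappa*A_w)(z-c_w)-\nu_w$. Here $*$ is convolution on $\mathbb Z_N$, and $\kappa$ is the even function
$$\kappa(z)=\lambda_T(Gz-R-1)+\lambda_T(Gz+R+1).$$

As $G\to\infty$, convolution with $\kappa$ tends to $2\lambda^{R+1}$ times the identity, so it has a bounded inverse. The function $F=F_w(c_w+\cdot)$ on $\mathbb Z_N$ is even and tends to $0$. With bars denoting means over $\mathbb Z_N$, take
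$$A_w=\tfrac1N+\kappa^{-1}*(F-\bar F),\qquad \nu_w=\bar\kappa-\bar F .$$
Then $\kappa*A_w-\nu_w=F$. The vector $A_w$ is even, has sum $1$, and is positive for large $G$. ∎

*Proof of Theorem 2.2.* The reference instance has energy $\Lambda\Phi^{\rm time}+\Phi^{\rm wire}$. We first choose $G$ large, then $\Lambda$ large, then $\eta$ small.

Put $\lambda_\pm=\lambda\pm\eta$ and require $\lambda_+^2\le\lambda_-$, so that $\lambda_+\le\sqrt\lambda$. In an $\eta$-close instance, $A_\Gamma\lambda_-^k\le K_\Gamma(k)\le A_\Gamma\lambda_+^k$. Its energy therefore differs from the reference energy by an energy $\Psi$ whose norm tends to $0$ with $\eta$, uniformly over such instances.

**Claim 1.** *Every optimal law is carried by $Y_1$.*

Choose $\Lambda$ so that the margin of $\Lambda\Phi^{\rm time}$ exceeds $C(\|\Phi^{\rm wire}\|+1)$. Require $\|\Psi\|\le1$ and apply (1).

The forward and reversed parts of $Y_1$ are disjoint and shift-invariant. An optimal law is thus a mixture of laws that are optimal within one part. Reversing time changes only $\psi$, and preserves $\eta$-closeness, so it suffices to treat the forward part. Its laws correspond to distributions on timetable sequences that are invariant under the shift by $T$. From now on a letter is a block of $N$ slots, and energy is measured per block. The alphabet $\mathcal C^N$ does not depend on $G$.

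**Claim 2.** *Every law that is optimal on the timetable is carried by the set $Y_2$ of encodings of legal configurations.*

Put $\zeta_z=2n_z-1$. Up to a constant, the terms of (5) inside one rod $Z$ sum to
$$\tfrac14\sum_{z<z'\text{ in }Z}\beta^{z'-z}\zeta_z\zeta_{z'} .$$
Consider this expression on all of $\{\pm1\}^Z$. Suppose that consecutive slots $z<z'$ of $Z$ have $\zeta_z=\zeta_{z'}$. Negating $\zeta$ from $z'$ onwards lowers the expression by

$$
\tfrac12\beta^{z'-z}\Big(\sum_{u\in Z,\,u\le z}\beta^{z-u}\zeta_u\Big)\Big(\sum_{u\in Z,\,u\ge z'}\beta^{u-z'}\zeta_u\Big)\ \ge\ \tfrac14\beta^{24S}.
$$

Indeed, for $\beta\le1/5$ both sums have the sign of $\zeta_z$ and absolute value at least $3/4$. So the two alternating assignments, which have equal value, are the minimizers, and every other assignment costs at least $\frac14\beta^{24S}$ more. An occurrence of $w$ outside its rods costs at least $\beta$, since all pair terms in (5) are nonnegative.

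By Lemma 3.6, a sequence of free items lies in $Y_2$ exactly when every rod alternates and no wire occurs outside its rods. Thus $Y_2$ is nonempty and local with window $2$.

Let $\Phi^{\rm far}$ consist of the pair terms of (5) that join different rods, summed over the wires. We have shown that $\Phi^{\rm wire}-\Phi^{\rm far}$ locks $Y_2$ inside the timetable with margin $\frac18\beta^{24S}$. Also $\Phi^{\rm time}$ is constant there, and $\|\Phi^{\rm far}\|=O(\beta^{N-24S})$ with a constant independent of $G$. Since $N>48S$, the claim follows from (1), applied to $\Phi^{\rm far}+\Psi$, once $G$ is large and $\eta$ is small.

**Claim 3.** *On $Y_2$, the energy of every $\eta$-close instance equals $\mathrm{const}+H_J$ for some $\epsilon_0$-steep $J$.*

The base utilities contribute a constant, by Lemma 3.6. A window of $R+1$ times that contains a slot contains only spacers otherwise. So $\psi$ contributes a constant plus the sum of one fixed function of the item in each slot, which is again constant by Lemma 3.6. The genres of Lemma 3.7 occur at prescribed times, so they too contribute constants.

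It remains to consider $\Gamma_{w,j}$. Fix a rod $Z$ of $w$ with center $c$, and write $s_n$ for the spin of the rod $Z+nN$. The indicator of the genre at time $t$ is

$$P(t)+\sum_ns_nB(t-nT).$$

Here $B(Gz)=\frac12\operatorname{sign}(z)$ for $z\in Z$, and $B=0$ elsewhere. The $T$-periodic function $P$ equals $\frac12$ on the rods of $w$, equals $1$ at the two dated items, and vanishes elsewhere.

About the time $Gc$, the function $P$ is even and $B$ is odd. Hence, for *every* curve $K$,
$$\sum_{t\ne t'}K(|t-t'|)\,B(t)P(t')=0 .$$
So there is no term linear in the spins. The quadratic terms within one rod are constant, because $s_n^2=1$. Summing the remaining terms over $j$ and $w$ gives $H_J$, with

$$
J_w(m)=-\tfrac14\sum_{z,z'\in Z}\operatorname{sign}(z)\operatorname{sign}(z')\,K_w\big(mT+G(z'-z)\big),\qquad K_w=\sum_jK_{\Gamma_{w,j}} .
$$

We have $\lambda_-^k\le K_w(k)\le\lambda_+^k$ and $K_w(k+1)\le\lambda_+K_w(k)$. Let $\Delta_w\le24S\le N/2$ be the diameter of $Z$. The two ends of $Z$ have opposite signs, so the term with $z=\max Z$ and $z'=\min Z$ is $+\frac14K_w(mT-G\Delta_w)$. Each of the fewer than $N^2$ other terms is at most $\lambda^{G/2}$ times this one in absolute value. For large $G$, therefore,

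$$\tfrac18K_w(mT-G\Delta_w)\le J_w(m)\le\tfrac12K_w(mT-G\Delta_w).$$

It follows that $J_w(m)>0$ and $J_w(m+1)/J_w(m)\le4\lambda^{T/2}$. For $m>2m'$,

$$
\frac{J_w(m)}{J_{w'}(m')}\le\frac{4\lambda_+^{2m'T+T/2}}{\lambda_-^{m'T}}\le4\lambda^{T/4}.
$$

Both bounds are below $\epsilon_0$ for large $G$, which proves the claim.

Encoding is a bijection from legal configurations to $Y_2$, and it turns the shift by $p$ sites into the shift by $T$ time steps. By Theorem 3.4, the only law that is optimal on the forward part is obtained by sampling from $\pi$, encoding, and shifting time uniformly modulo $T$. Call it $\mu^*$. It does not depend on the instance.

Each item is determined by finitely many spins, each of which almost surely repeats along an arithmetic progression. So $\mu^*$-almost every sequence is Toeplitz. A periodic sequence would encode a periodic configuration, and these have probability zero. ∎

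*Proof of Theorem 2.1.* Apply Theorem 2.2 with $\lambda=1-r$ and $R=1$. The reference instance has $r_\Gamma=r$ and $\alpha_\Gamma=A_\Gamma/r$. All parameters in a small open neighborhood $\mathcal U$ of it give $\eta$-close instances.

Fix such an instance. Every limit point of the empirical distributions of a schedule is a law. Along the corresponding subsequence, the average utility converges to the utility of that law, since the initially empty memory changes the total only by a bounded amount. Conversely, a typical sample of an ergodic optimal law attains the optimal value. So optimal schedules exist, and all their empirical limits are optimal laws.

By Theorem 2.2, every optimal law gives the event $x_q\ne x_0$ the probability $\mu^*(x_q\ne x_0)$. This probability is positive, since otherwise $\mu^*$-almost every sequence would have period $q$. ∎

## 4 Future Work

Our proof needs overlapping genres. It does not decide whether the original model of [1], with three or more items and only singleton genres, has an optimal cycle for almost every choice of parameters. The stability we prove also keeps the family of genres fixed: adding a new genre, even with a tiny coefficient, may break the exact cancellations.

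It would be interesting to know the smallest catalogue for which Theorem 2.1 holds, and which patterns of overlap among genres guarantee that optimal fashion almost always cycles.

## Appendix A. Enforcing the timetable

*Proof of Lemma 3.7.* Identify all free items with a single letter. A *column* is the set of items that the timetable assigns to one residue modulo $G$. Let $Y_0$ be the set of sequences in which each column occurs exactly every $G$ steps and each dated item occurs exactly every $T$ steps. This is a finite set of $T$-periodic sequences. It contains $Y_1$ and is local with window $T+1$.

**Claim 1.** *Some genres and base utilities have an energy $\Phi^1$ that locks $Y_0$ inside the set of all sequences with positive margin.*

We use Hubbard's convexity argument [5]. Make each column a genre with target gap $q=G$, and each dated item a genre with target gap $q=T$. Give each of these genres the curve $\lambda^k$, and add
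$$\nu(q)=\sum_{j\ge1}\lambda^{jq}(1-jq\ln\lambda)$$
to the base utility of each of its items.

It suffices to consider ergodic laws. Suppose that the genre occurs at the times $t_n$, with frequency $f>0$. Its boredom per step is $f$ times the mean over $n$ of $\sum_{j\ge1}\lambda^{t_{n+j}-t_n}$. The mean of $t_{n+j}-t_n$ is $j/f$. By convexity,

$$\lambda^u\ge\lambda^{jq}\big(1+(u-jq)\ln\lambda\big).$$

For $j=1$ and positive integers $u\ne q$, the slack in this inequality is positive and grows linearly with $u$. So it is at least $\delta u$ for some $\delta>0$. Put $c(q)=-\ln\lambda\sum_jj\lambda^{jq}>0$. The energy of the genre, including its base utility, is then at least

$$-c(q)+\delta\cdot(\text{fraction of time not covered by gaps of length }q).$$

It equals $-c(q)$ when all gaps have length $q$. If $\delta\le c(q)$, the bound also holds when $f=0$.

Suppose that every time in a window of length $T+1$ is covered by a gap of the target length, for every genre. Then that window occurs in $Y_0$. A union bound now proves the claim.

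**Claim 2.** *Some further genres have an energy $\Phi^2$ whose minimizers in $Y_0$ are exactly the sequences of $Y_1$.*

Let $n\ge3$, and let $E\subseteq\mathbb Z_n$ contain two adjacent residues. Let $I_t$, $t\in E$, be disjoint sets of items. Suppose that $I_t$ occurs exactly at the times congruent to $\gamma(t)$ modulo $n$, where $\gamma$ is a permutation of $E$. For each pair $\{t,t'\}\subseteq E$, make $I_t\cup I_{t'}$ a genre with $A_\Gamma=2\lambda_n(1)-\lambda_n(t-t')$. This is positive, because $\lambda_n$ is strictly decreasing in cyclic distance.

Since $\gamma$ permutes the pairs, the energy of these genres per $n$ steps is

$$\text{const}+\tfrac12\sum_{\{t,t'\}}\big(\lambda_n(t-t')-\lambda_n(\gamma(t)-\gamma(t'))\big)^2 .$$

It is minimal exactly when $\gamma$ preserves cyclic distances. A residue is determined by its distances to two adjacent residues, so this means $\gamma(t)=\pm t+t_0$.

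Use this construction twice: for the columns, with $n=G$ and $E=\mathbb Z_G$, and for the dated items, with $n=T$ and $E=D$. Multiply the second family of curves by a small positive factor. As $Y_0$ is finite, the minimizers first put the columns in timetable order, up to a shift and a reversal. After that normalization, the dated items are permuted within their columns. A map $\pm t+t_0$ that preserves each of these columns is a shift by a multiple of $G$. This proves the claim.

The function $\rho_{Y_1}$ is itself an energy. Since $Y_0$ is finite, there is $\delta_1>0$ with
$$\min_{Y_0}(\Phi^2-\delta_1\rho_{Y_1})=\min_{Y_0}\Phi^2 .$$
Apply Lemma 3.1 to $Y_0$ and the energy $\Phi^2-\delta_1\rho_{Y_1}$. Together with Claim 1, it shows that for large $\Lambda_1$ the energy $\Phi^{\rm time}=\Lambda_1\Phi^1+\Phi^2$ locks $Y_1$ with margin $\delta_1$. Every genre used contains all free items or none. ∎
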